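# Corners Matter: Which Dissimilarity Functions Let Shallow Embeddings Capture Acyclic Rules?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-based knowledge graph embeddings score a triple by applying a dissimilarity function to transformed entity vectors. We show that the dissimilarity function imposes a limit which neither a richer affine transformation nor a higher dimension can lift. We assume convex dissimilarities, affine biases and a convex domain of entity vectors. A model is *universal* if, given enough dimensions, it can represent every knowledge graph together with every acyclic set of closed path rules, capturing exactly the entailed triples and rules. We prove that a model with arbitrary affine transformations is universal if and only if its defining convex sets have sections that approximate cubes of every dimension. Among the $\ell_p$ distances with relation-specific thresholds, only $\ell_1$ and $\ell_\infty$ qualify. For the Euclidean distance, which MuRE uses, one rule and a graph with 186 entities force a spurious triple in every dimension. For dissimilarities that sum a convex function over coordinates, the criterion is the failure of a doubling inequality. Whenever it is met, translations with cross-coordinate comparisons suffice, over a polytope domain. Sums of coordinate-wise comparisons alone are never universal.

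## 1 Introduction

Shallow knowledge graph (KG) embeddings represent entities as vectors and relations as simple scoring functions. Thresholding the score turns each relation into a region, and the arrangement of these regions determines which rules the embedding enforces (Gutiérrez-Basulto and Schockaert, 2018). One can therefore ask whether a model can enforce given facts and rules without also enforcing statements that do not follow from them.

Charpenay and Schockaert (2025) organize shallow models around MuRE (Balažević et al., 2019) and isolate five design choices: the dissimilarity function, the bias, scaling and translation, cross-coordinate comparisons, and widths. They prove that a region-based variant of MuRE can capture every KG and, separately, every rule base whose non-trivial consequences never repeat a relation. That variant imposes a separate constraint on each coordinate. Their best results on the large benchmarks, however, come from models that pool all coordinates in one Euclidean norm. This leaves open how the dissimilarity function affects what can be captured.

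We answer this question for acyclic closed path rules, assuming convex regions and a convex entity domain. We make two contributions. First, we characterize the families of convex sets which, combined with arbitrary affine transformations, can faithfully represent all KGs and acyclic rule bases. They are exactly the families whose sections approximate cubes of every dimension (Theorem 1). The main work is to prove necessity: a single rule with three body atoms, applied to suitable KGs, forces near-perfect corners into the regions. Euclidean models fail on an explicit instance, in any dimension (Proposition 1).

Second, we classify the variants of the unified scoring function of Charpenay and Schockaert that use translation, an affine bias, and a dissimilarity $\sum_l\psi(z_l)$ with $\psi$ convex. Such a variant is universal exactly when it has cross-coordinate comparisons and $\psi$ violates a doubling inequality (Corollary 1). Scaling and the choice among these biases make no difference.

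## 2 Related Work

Gutiérrez-Basulto and Schockaert (2018) show that unrestricted convex regions can represent every finite model of a set of quasi-chained rules, a class that includes closed path rules. Later work studies particular shapes: boxes (Abboud et al., 2020), parallelograms (Pavlović and Sallinger, 2023), octagons (Charpenay and Schockaert, 2024) and MuRE bands (Charpenay and Schockaert, 2025). We determine which families of shapes retain the power of unrestricted convex regions on acyclic rule bases.

Pavlović et al. (2024) use cross-coordinate ordering constraints to capture left-regular rule bases and bounded-depth inference. Our positive results build on their idea of ordering constraints, to which we add a tolerance for approximation. Charpenay and Schockaert (2024) derive a limitation of products of planar regions from Helly's theorem, using mutual exclusion rules. Our negative results need only closed path rules and do not assume a product structure. Bhattacharjee and Dasgupta (2019) study Euclidean representations of a single relation, without rules. Bourgaux et al. (2024) point out that capturing facts and capturing rules need not be possible in the same embedding, which is why our main notion asks for both.

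Several proof ideas come from outside this literature. Theorem 1 is in the spirit of the theorem of Maurey and Pisier (1976) on almost isometric copies of $\ell_1^k$ and $\ell_\infty^k$ in normed spaces. Proposition 1 is a variance argument of the kind used in Maurey's empirical method. Lemmas 3 and 4 adapt the blocking argument of James (1964) to convex sets without a centre of symmetry. Lemma 5 is an approximate form of the link between tropical rank and dimension (Develin et al., 2005). Its pruning step resembles an argument of Saunderson (2020), who extends work of Fawzi and Averkov on cones without long chains of faces. We prove all the versions that we need.

## 3 Shallow Embedding Models

**Preliminaries** Let $\mathcal E$ and $\mathcal R$ be finite sets of entities and relations. A KG is a subset $\mathcal G$ of $\mathcal E\times\mathcal R\times\mathcal E$. We abbreviate the closed path rule
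$$r_1(X_0,X_1)\wedge\dots\wedge r_\ell(X_{\ell-1},X_\ell)\to r(X_0,X_\ell),\qquad \ell\ge1,$$
as $r_1\cdots r_\ell\subseteq r$. All rules in this paper have this form. A rule base $\mathcal K$ is a finite set of rules. It is *acyclic* if the relations can be ordered so that the head of each rule comes after all the relations in its body.

Let $L_r$ be the set of words obtained from $r$ by replacing, zero or more times, the head of a rule by its body. Then $\mathcal K$ entails $w\subseteq r$ iff $w\in L_r$. Indeed, replacement is sound, and interpreting each $r$ as $\{(v,vw)\mid v\in\mathcal R^*,w\in L_r\}$ gives a model that refutes all other rules. If $\mathcal K$ is acyclic, each $L_r$ is finite.

**Region-Based Embeddings** An *embedding* consists of a convex domain $Z\subseteq\mathbb R^n$, a vector $\mathbf e\in Z$ for each entity $e$, and a region $X_r\subseteq Z\times Z$ for each relation $r$. It captures the triple $(e,r,f)$ if $(\mathbf e,\mathbf f)\in X_r$. It captures the rule $r_1\cdots r_\ell\subseteq r$ if, for all $\mathbf z_0,\dots,\mathbf z_\ell\in Z$,
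$$(\mathbf z_0,\mathbf z_1)\in X_{r_1},\ \dots,\ (\mathbf z_{\ell-1},\mathbf z_\ell)\in X_{r_\ell}\quad\Longrightarrow\quad(\mathbf z_0,\mathbf z_\ell)\in X_r .$$
These are the notions used by Charpenay and Schockaert (2025). The domains in their results, $\mathbb R^n$ and boxes, are convex.

**Scoring Functions** A scoring function defines $X_r$ as the set of pairs in $Z\times Z$ with non-negative score. The unified scoring function of Charpenay and Schockaert (2025) can be written as
$$-d\big([\mathbf e;\mathbf e';\mathbf e;\mathbf e']\odot\mathbf s_r+\mathbf u_r-[\mathbf f;\mathbf f';\mathbf f';\mathbf f]\big)+b,\tag{1}$$
where the head and tail vectors are $[\mathbf e;\mathbf e']$ and $[\mathbf f;\mathbf f']$. The first two blocks are the coordinate-wise comparisons and the last two are the cross-coordinate comparisons. Either kind may be omitted. MuRE keeps only the first kind.

The bias $b$ may be a constant $\lambda$, a relation-specific $b_r$, or a sum $b_e+b_f$ of entity biases. We treat an entity bias as one more coordinate of the entity vector. All these variants are instances of
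$$-d(A_r\mathbf e+B_r\mathbf f+\mathbf u_r)+\beta_r(\mathbf e,\mathbf f),\tag{2}$$
where $\mathbf e$ and $\mathbf f$ now denote whole entity vectors, $A_r$ and $B_r$ are arbitrary matrices, and $\beta_r$ is affine. This form also includes TransE (Bordes et al., 2013), STransE (Nguyen et al., 2016), RotatE (Sun et al., 2019) and functional ExpressivE. Bilinear models, whose regions need not be convex, are not covered.

**A Unified View** For convex $d$, the region of (2) is an affine preimage of the convex set $\{(z,\beta)\mid d(z)\le\beta\}$. If the bias does not depend on the entities, it is also an affine preimage of a sublevel set of $d$. This suggests the following definition.

**Definition 1** ($\mathcal C$-embedding)**.** *Let $\mathcal C$ be a family of closed convex sets, each lying in some finite-dimensional space. A* section *of $\mathcal C$ is a set $T^{-1}(C)$ with $C\in\mathcal C$ and $T$ affine. A* $\mathcal C$-embedding *is an embedding in which each $X_r$ is the intersection of $Z\times Z$ with a section of $\mathcal C$.*

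## 4 Expressivity Results

All proofs are in Appendix A.

**Definition 2** (Universality)**.** *An embedding is* faithful *for $(\mathcal K,\mathcal G)$ if it captures exactly the rules entailed by $\mathcal K$ and exactly the triples entailed by $\mathcal K\cup\mathcal G$. A model, meaning a class of embeddings, is* universal *if it contains a faithful embedding for every acyclic $\mathcal K$ and every $\mathcal G$.*

The dimension, the convex domain and all parameters may depend on $(\mathcal K,\mathcal G)$. One rule plays a special role:
$$\rho:\qquad p(X_0,X_1)\wedge s(X_1,X_2)\wedge q(X_2,X_3)\to g(X_0,X_3).$$

We call an embedding *Euclidean* if its regions are given by (2) with $d=\|\cdot\|_2$ or $d=\|\cdot\|_2^2$.

**Proposition 1** (Euclidean models)**.** *There are a KG $\mathcal G_4$ with 186 entities and an acyclic rule base $\mathcal K_4$ such that the following hold for every Euclidean embedding, in any dimension and over any convex domain.*

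1. *If it captures $\mathcal G_4$ and $\rho$, it captures a triple that they do not entail.*
2. *If it captures $\mathcal K_4$, it captures a rule that $\mathcal K_4$ does not entail.*

Fitting the triples is not the obstacle, since Euclidean embeddings can fit any KG exactly. To see this, represent entities by unit vectors. Let $A_r$ send each head to its row in the adjacency matrix of $r$, padded by one coordinate to length $\sqrt{|\mathcal E|}$. The squared distance to a tail is then $|\mathcal E|-1$ for triples in the KG and $|\mathcal E|+1$ otherwise.

The obstacle is the shape of the Euclidean ball. Our main result identifies the property that it lacks.

**Definition 3.** *A family $\mathcal C$* approximates cubes *if for every $k\ge1$ and $\varepsilon>0$ it has a section $S\subseteq\mathbb R^k$ with*
$$[-1,1]^k\subseteq S\subseteq[-1-\varepsilon,1+\varepsilon]^k .$$

**Theorem 1** (Characterization)**.** *For every family $\mathcal C$ of closed convex sets, the following are equivalent.*

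- **(a)** *The class of $\mathcal C$-embeddings is universal.*
- **(b)** *For every acyclic $\mathcal K$, some $\mathcal C$-embedding captures exactly the rules entailed by $\mathcal K$.*
- **(c)** *For every KG $\mathcal G$, some $\mathcal C$-embedding captures $\rho$ and exactly the triples entailed by $\{\rho\}\cup\mathcal G$.*
- **(d)** *$\mathcal C$ approximates cubes.*

*When these hold, the domain in (a) can be taken to be $[0,1]^n$.*

A family that handles the single rule $\rho$ on all KGs therefore handles every acyclic rule base.

Most dissimilarities in use have the form $d_\psi(z)=\sum_l\psi(z_l)$, up to a monotone transformation. For these, condition (d) reduces to a test in one variable. Write
$$D_\psi(t,h)=\psi(t+h)+\psi(t-h)-2\psi(t).$$

**Definition 4.** *A convex function $\psi:\mathbb R\to\mathbb R$ is* doubling *if there is an $M\ge1$ such that $D_\psi(t,2h)\le M\,D_\psi(t,h)$ for all $t$ and $h$.*

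**Theorem 2** (Dichotomy)**.** *Let $\psi:\mathbb R\to\mathbb R$ be convex.*

1. *If $\psi$ is doubling, the model (2) with $d=d_\psi$ is not universal. It fails both (b) and (c).*
2. *Otherwise, the model $-d_\psi([\mathbf e;\mathbf e']+\mathbf u_r-[\mathbf f';\mathbf f])+\lambda$ is universal, with polytopes as domains. The same holds when coordinate-wise comparisons are added.*

The function $|t|^p$ is doubling for $1<p<\infty$. A convex function with a kink, such as $|t|$, is not. Neither is the Huber loss, nor $\cosh$ (Appendix A.4). The $\ell_\infty$ balls are themselves cubes. Hence the model (2) with the $\ell_p$ distance and relation-specific biases is universal iff $p\in\{1,\infty\}$.

It remains to ask whether cross-coordinate comparisons are needed. We call an embedding *coordinate-wise* if each region has the form $\{(\mathbf e,\mathbf f)\in Z\times Z\mid F_r(\mathbf e,\mathbf f)\le0\}$, where $F_r$ is a finite sum of terms
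$$\varphi(\alpha e_l+\beta f_l).$$
The convex function $\varphi:\mathbb R\to\mathbb R$, the scalars $\alpha,\beta$ and the coordinate $l$ may vary from term to term. This covers MuRE with any $d_\psi$ and any affine bias. Taking one hinge term per linear inequality, it also covers MuRE bands, parallelograms and octagons. The domain $Z$ may couple the coordinates.

**Proposition 2** (Coordinate-wise models)**.** *There are a KG $\mathcal G$ with 11 entities and an acyclic rule base $\mathcal K$ such that every coordinate-wise embedding that captures both, over any convex domain, captures a triple that they do not entail. No non-trivial rule entailed by $\mathcal K$ repeats a relation.*

In particular, the two positive results of Charpenay and Schockaert (2025), for KGs and for rule bases without repetition, cannot always be realized by one embedding. Theorem 2 and Proposition 2 together give the following classification.

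**Corollary 1.** *Let $\psi:\mathbb R\to\mathbb R$ be convex. Consider a variant of (1) with $d=d_\psi$, with translation, with or without scaling, and with a constant, relation-specific or entity-specific bias. It is universal iff it includes cross-coordinate comparisons and $\psi$ is not doubling.*

For the positive direction, the variants with scaling or trainable biases take $\mathbf s_r=\mathbf 1$, $b_r=\lambda$, or a domain on which $b_e=\lambda/2$.

## 5 Conclusions

For convex regions over convex domains, the ability to represent all KGs and acyclic rule bases with affine transformations is equivalent to one geometric property: having sections close to cubes. The Euclidean distance lacks this property, and further dimensions, rotations or affine biases do not compensate. The $\ell_1$ distance has it, and then translation with cross-coordinate comparisons is enough, over a suitable polytope. An expressivity result for a region-based variant therefore need not carry over to the Euclidean scoring function on which it was modelled.

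## Limitations

Our results concern exact representation in the worst case. They do not predict benchmark accuracy or what training will find. The positive constructions use a dimension that is exponential in the number of entities and doubly exponential in the length of the longest entailed rule. We have not optimized this, and we give no characterization for recursive rule bases.

The counterexample of Proposition 2 uses a KG, so it does not decide whether coordinate-wise embeddings over general convex domains satisfy the analogue of (b). The rule base $\mathcal K_4$ entails rules with repeated relations. We therefore do not decide whether Euclidean MuRE captures all rule bases without repetition when no KG is prescribed.

All negative results use convexity, and do not apply when entity vectors are restricted to a sphere or to a finite set.

## A Proof of Expressivity Results

### A.1 Test Instances

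Fix $N\ge1$. Below, $i$ ranges over $\{1,\dots,N\}$, the indices $j,j'$ over $\mathbb Z_3$, and $\sigma$ over $\mathbb Z_3^N$. For an integer $a$, we write $\sigma+a$ for the result of adding $a$ to every entry of $\sigma$.

The KG $\mathcal G_N$ has the $6N+2\cdot3^N$ entities $a_{ij},b_{ij},x_\sigma,y_\sigma$ and the triples
$$(x_\sigma,p,a_{i\sigma_i}),\qquad(a_{ij},s,b_{ij'})\ \text{ for }j\ne j',\qquad(b_{i\sigma_i},q,y_\sigma).$$
No $s$-triple joins an entity $a_{i\sigma_i}$ to an entity $b_{i'\sigma_{i'}}$. Hence $\{\rho\}\cup\mathcal G_N$ entails none of the triples $(x_\sigma,g,y_\sigma)$.

To define $\mathcal K_N$, list a symbol $x$, all the $a_{ij}$, all the $b_{ij}$ and a symbol $y$, in this order, as $v_0,\dots,v_{6N+1}$. Introduce relations $r_1,\dots,r_{6N+1}$, and for $l<l'$ let $[v_l,v_{l'}]$ be the word $r_{l+1}\cdots r_{l'}$. The rules of $\mathcal K_N$ are
$$[x,a_{i\sigma_i}]\subseteq p_\sigma,\qquad[a_{ij},b_{ij'}]\subseteq s\ \text{ for }j\ne j',\qquad[b_{i\sigma_i},y]\subseteq q_\sigma,\qquad p_\sigma\,s\,q_\sigma\subseteq g .$$
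This rule base is acyclic. Let $\rho_N$ be the rule $[x,y]\subseteq g$. A word of $L_g$ that uses only the relations $r_l$ has the form $[x,a_{i\sigma_i}]\,[a,b]\,[b_{i'\sigma_{i'}},y]$, where $[a,b]\subseteq s$ is a rule. It equals $[x,y]$ only if $a=a_{i\sigma_i}$ and $b=b_{i'\sigma_{i'}}$, which is impossible. So $\mathcal K_N$ does not entail $\rho_N$.

**Definition 5.** *An* $N$-configuration *for a convex set $C$ is a family of points $c_{ij}$ such that:*

- *every midpoint $m_{ij}=\frac12(c_{i,j+1}+c_{i,j+2})$ lies in $C$;*
- *for every $\sigma$, the convex hull of $c_{1\sigma_1},\dots,c_{N\sigma_N}$ is disjoint from $C$.*

**Lemma 1.** *Consider an embedding with convex regions, in which $X_s=(Z\times Z)\cap T^{-1}(C)$ for an affine map $T$ and a convex set $C$. Suppose that it captures $\mathcal G_N$ and $\rho$ but none of the triples $(x_\sigma,g,y_\sigma)$, or that it captures $\mathcal K_N$ but not $\rho_N$. Then $C$ has an $N$-configuration.*

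*Proof.* In the first case, put $c_{ij}=T(\mathbf a_{ij},\mathbf b_{ij})$. As $T$ is affine,
$$m_{ij}=\tfrac12T(\mathbf a_{i,j+1},\mathbf b_{i,j+2})+\tfrac12T(\mathbf a_{i,j+2},\mathbf b_{i,j+1})\in C.$$
Suppose that a convex combination $\sum_it_ic_{i\sigma_i}$ lies in $C$. The vectors $\mathbf a=\sum_it_i\mathbf a_{i\sigma_i}$ and $\mathbf b=\sum_it_i\mathbf b_{i\sigma_i}$ belong to $Z$, so $(\mathbf a,\mathbf b)\in X_s$. By convexity, $(\mathbf x_\sigma,\mathbf a)\in X_p$ and $(\mathbf b,\mathbf y_\sigma)\in X_q$. Then $\rho$ gives $(\mathbf x_\sigma,\mathbf y_\sigma)\in X_g$, a contradiction.

In the second case, a violation of $\rho_N$ supplies vectors $\mathbf v_0,\dots,\mathbf v_{6N+1}\in Z$ with $(\mathbf v_{l-1},\mathbf v_l)\in X_{r_l}$ and $(\mathbf x,\mathbf y)\notin X_g$. The rules of $\mathcal K_N$ give $(\mathbf x,\mathbf a_{i\sigma_i})\in X_{p_\sigma}$, $(\mathbf b_{i\sigma_i},\mathbf y)\in X_{q_\sigma}$, and $(\mathbf a_{ij},\mathbf b_{ij'})\in X_s$ for $j\ne j'$. The same argument applies, with the rule $p_\sigma sq_\sigma\subseteq g$ in place of $\rho$. □

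The region-based variant of MuRE passes the first test. On $[0,1]^{3^N}$, let coordinate $\sigma$ be 1 on $x_\sigma$ and on the entities reachable from it, and 0 elsewhere. Let every relation require $0\le f_\sigma-e_\sigma\le1$ for all $\sigma$. This captures $\mathcal G_N$ and $\rho$, and no triple $(x_\sigma,g,y_\sigma)$. We now show that Euclidean embeddings cannot do the same.

### A.2 Proof of Proposition 1

Let $\mathbb L=\{(z,\beta)\mid\|z\|_2\le\beta\}$, in any dimension. The inequality $\|z\|_2^2\le\beta$ is equivalent to $\|(2z,\beta-1)\|_2\le\beta+1$, so both kinds of Euclidean region come from sections of such a cone. By Lemma 1, it suffices to show that $\mathbb L$ has no 4-configuration.

Suppose that $(c_{ij})$ is one. Let $\Lambda(z,\beta)=\beta^2-\|z\|_2^2$, let $\bar c_i=\frac13\sum_jc_{ij}$, and put
$$V_i=-\tfrac13\sum_j\Lambda(c_{ij}-\bar c_i).$$
We have $m_{ij}=\bar c_i-\frac12(c_{ij}-\bar c_i)\in\mathbb L$. Averaging over $j$ gives $\bar c_i\in\mathbb L$ and
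$$0\le\tfrac13\sum_j\Lambda(m_{ij})=\Lambda(\bar c_i)-\tfrac14V_i .\tag{3}$$
Any two points of $\mathbb L$ satisfy
$$\beta\beta'-z\cdot z'\ \ge\ \beta\beta'-\|z\|_2\|z'\|_2\ \ge\ \sqrt{\Lambda(z,\beta)\Lambda(z',\beta')}.\tag{4}$$

Choose a probability vector $t$ such that $t_i\sqrt{\Lambda(\bar c_i)}$ has the same value $\kappa$ for all $i$. If some $\Lambda(\bar c_i)$ is zero, put all the weight on that index. Let $w_\sigma=\sum_it_ic_{i\sigma_i}$. For uniformly random $\sigma$, the vectors $c_{i\sigma_i}-\bar c_i$ are independent with mean zero. By (3) and (4),
$$\mathbb E\,\Lambda(w_\sigma)=\Lambda\Big(\sum_it_i\bar c_i\Big)-\sum_it_i^2V_i\ \ge\ (4\kappa)^2-4\cdot4\kappa^2=0 .$$

Hence, for some $\sigma$, either $w_\sigma\in\mathbb L$ or $-w_\sigma\in\mathbb L$. In the second case,
$$w_{\sigma+1}=-w_\sigma+2\sum_it_im_{i,\sigma_i+2}\in\mathbb L .$$
Both cases contradict Definition 5. □

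### A.3 Proof of Theorem 1

Statement (a) implies (b) and (c). We prove in A.3.1 that (d) implies (a), and in A.3.2 and A.3.3 that each of (b) and (c) implies (d).

#### A.3.1 Approximate Ordering Constraints

Fix an acyclic $\mathcal K$ and a KG $\mathcal G$. Let $W$ be the set of words, including the empty word $\epsilon$, that are no longer than the longest word in $\bigcup_rL_r$. For $v\in W\cup\{\bot\}$ and a word $w$, let $v\cdot w$ be $vw$ if $v\ne\bot$ and $vw\in W$, and $\bot$ otherwise.

On the disjoint union $V=\mathcal E\cup W\cup\{\bot\}$, define a binary relation $R_r$ for each $r$. It consists of the pairs $(e,f)$ such that $\mathcal K\cup\mathcal G$ entails $(e,r,f)$, and the pairs $(v,v\cdot w)$ with $v\in W\cup\{\bot\}$ and $w\in L_r$.

This finite structure satisfies $\mathcal K$, because $L_{r_1}\cdots L_{r_\ell}\subseteq L_r$ for each rule $r_1\cdots r_\ell\subseteq r$. It violates every non-entailed rule $w\subseteq r$: there is a path labelled $w$ from $\epsilon$ to $\epsilon\cdot w$, and this pair is not in $R_r$.

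We use one coordinate for each subset of $V$, and let $Z_0=[0,1]^{2^V}$. Write $R_r(U)$ for the set of $R_r$-successors of the elements of $U$. Define
$$I_r=\{(U,U')\mid R_r(U)\subseteq U'\},\qquad\Delta_r(\mathbf x,\mathbf y)=\max_{(U,U')\in I_r}(x_U-y_{U'}).$$
Represent $v\in V$ by the vector $\mathbf v$ whose coordinate $U$ is 1 if $v\in U$ and 0 otherwise.

By acyclicity, there are numbers $0<\delta_r<\frac12$ such that $\delta_r\ge2(\delta_{r_1}+\dots+\delta_{r_\ell})$ for every rule $r_1\cdots r_\ell\subseteq r$ in $\mathcal K$. To find them, choose positive values along the order of the relations and then scale them all down.

**Lemma 2.** *Any regions $X_r\subseteq Z_0\times Z_0$ with $\{\Delta_r\le\delta_r\}\subseteq X_r\subseteq\{\Delta_r\le2\delta_r\}$ give a faithful embedding for $(\mathcal K,\mathcal G)$.*

*Proof.* Take a rule $r_1\cdots r_\ell\subseteq r$ of $\mathcal K$, and vectors with $(\mathbf z_{i-1},\mathbf z_i)\in X_{r_i}$ for all $i$. Given $(U,U')\in I_r$, set $U_0=U$, $U_i=R_{r_i}(U_{i-1})$ for $0<i<\ell$, and $U_\ell=U'$. Since the finite structure satisfies the rule, $(U_{i-1},U_i)\in I_{r_i}$ for all $i$. Telescoping gives
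$$(\mathbf z_0)_U-(\mathbf z_\ell)_{U'}\le\sum_i\Delta_{r_i}(\mathbf z_{i-1},\mathbf z_i)\le2\sum_i\delta_{r_i}\le\delta_r .$$
So the embedding captures $\mathcal K$, and hence all the rules that it entails.

If $(v,v')\in R_r$, then $\Delta_r(\mathbf v,\mathbf v')\le0$. Otherwise the pair $(\{v\},R_r(\{v\}))$ shows that $\Delta_r(\mathbf v,\mathbf v')=1>2\delta_r$. Thus $(\mathbf v,\mathbf v')\in X_r$ iff $(v,v')\in R_r$. The captured triples are therefore exactly the entailed ones, and every non-entailed rule is violated. □

For $(U,U')\in I_r$, consider the affine function
$$\zeta^r_{U,U'}(\mathbf x,\mathbf y)=1+\tfrac12(x_U-y_{U'}-\delta_r).\tag{5}$$
These functions are positive on $Z_0\times Z_0$. They are all at most 1 iff $\Delta_r\le\delta_r$, and all at most $1+\delta_r/2$ iff $\Delta_r\le2\delta_r$.

Assume (d), and take a section $S_r$ as in Definition 3, with $k=|I_r|$ and $\varepsilon=\delta_r/2$. Let $X_r$ consist of the pairs in $Z_0\times Z_0$ whose vector of values (5) lies in $S_r$. This is a $\mathcal C$-embedding over a unit cube, and Lemma 2 gives (a).

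#### A.3.2 Shattered Pairs

Let $C$ be a non-empty closed convex set in a finite-dimensional space $E$. We identify $x\in E$ with $(x,1)\in E\times\mathbb R$. Let $H$ be the convex cone of linear functionals on $E\times\mathbb R$ that are non-negative on $C$, and let
$$\hat C=\{v\in E\times\mathbb R\mid h(v)\ge0\text{ for all }h\in H\}.$$
This is a convex cone containing $C$. The last coordinate is a functional in $H$. As $C$ is closed and convex, $(x,\tau)\in\hat C$ with $\tau>0$ implies $x/\tau\in C$.

**Definition 6.** *An* orientation *of pairs $(a_1,b_1),\dots,(a_k,b_k)$ of elements of $\hat C$ is a choice of $(P_i,Q_i)\in\{(a_i,b_i),(b_i,a_i)\}$ for each $i$. The pairs are* $\theta$-shattered *if for every orientation there is an $h\in H$ with $h(P_i)<\theta\,h(Q_i)$ for all $i$.*

Pairs that are $\theta$-shattered are also $\theta'$-shattered for every $\theta'\ge\theta$. If pairs are not $\theta$-shattered, then for some orientation the convex cone $\{(h(P_i)-\theta h(Q_i))_i\mid h\in H\}$ misses the open negative orthant. Separating these two cones gives weights $t_i\ge0$, not all zero, with
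$$\sum_it_iP_i-\theta\sum_it_iQ_i\in\hat C.\tag{6}$$

**Lemma 3.** *If $C$ has a $k^2$-configuration, then $\hat C$ has $k$ pairs that are $1/\sqrt3$-shattered.*

*Proof.* For each $\sigma$, strictly separating $C$ from a compact convex hull gives $h_\sigma\in H$ with $h_\sigma(c_{i\sigma_i})<0$ for all $i$. Since $c_{ij}=m_{i,j+1}+m_{i,j+2}-m_{ij}$, this says that
$$h_\sigma(m_{i\sigma_i})>h_\sigma(m_{i,\sigma_i+1})+h_\sigma(m_{i,\sigma_i+2})\quad\text{for all }i.\tag{7}$$

Split the indices into $k$ blocks of size $k$. If the pairs $(m_{i1},m_{i2})$ of some block are $\frac12$-shattered, we are done. Otherwise, apply (6) to each block and put
$$P=\sum_it_iP_i,\qquad Q=\sum_it_iQ_i,\qquad R=\sum_it_im_{i0},$$
with sums over that block. Then $h(P)\ge\frac12h(Q)$ for all $h\in H$. There are two useful choices of $\sigma$ on the block.

- If $\sigma_i$ is the index of $Q_i$ throughout, then (7) gives $h_\sigma(Q)>h_\sigma(P)+h_\sigma(R)$. So $h_\sigma(R)<\frac12h_\sigma(Q)$.
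- If $\sigma_i=0$ throughout, then (7) gives $h_\sigma(R)>h_\sigma(P)+h_\sigma(Q)\ge\frac32h_\sigma(Q)$.

These choices can be made independently for the $k$ blocks. The $k$ pairs $(R,\frac{\sqrt3}2Q)$ are therefore $1/\sqrt3$-shattered. □

**Lemma 4.** *Let $0<\theta\le1/\sqrt3$. If $\hat C$ has $k^2$ pairs that are $\theta$-shattered, it has $k$ pairs that are $\frac45\theta$-shattered.*

*Proof.* Form $k$ blocks of $k$ pairs. If some block is $\frac\theta2$-shattered, we are done. Otherwise, (6) gives for each block an orientation and sums $P=\sum_it_iP_i$ and $Q=\sum_it_iQ_i$ such that $R=P-\frac\theta2Q\in\hat C$.

Let $\alpha=\frac\theta2$ and $\beta=\frac1\theta-\frac\theta2$. Consider the functionals $h$ that witness the $\theta$-shattering of all $k^2$ pairs.

- If the block is given this orientation, then $h(P)<\theta h(Q)$. So $h(R)<\alpha h(Q)$.
- If it is given the opposite orientation, then $h(Q)<\theta h(P)$. So $h(R)>\beta h(Q)$.

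Again the choices are independent across blocks, so the $k$ pairs $(R,\sqrt{\alpha\beta}\,Q)$ are $\sqrt{\alpha/\beta}$-shattered. Finally, $\alpha/\beta=\theta^2/(2-\theta^2)\le\frac35\theta^2<(\frac45\theta)^2$. □

#### A.3.3 From Shattered Pairs to Cubes

Shattering compares the two members of a pair, but says nothing about the relative sizes of different pairs. The next lemma obtains such control by a volume argument.

**Lemma 5.** *For all $k\ge1$ and $0<\eta<1$ there is a $\theta>0$, independent of $C$, with the following property. If $\hat C$ has $k$ pairs that are $\theta$-shattered, then there are $z_0,\dots,z_k\in C$ and $h_0,\dots,h_k\in H$ with*
$$h_j(z_i)<\eta\,h_i(z_i)\quad\text{for all }i\ne j.\tag{8}$$

*Proof.* Let $\Gamma=\log(2^k\eta^{-2^k})$, choose $L>4^{k^2}k\Gamma$, and put $\theta=e^{-L}$. Suppose that the pairs $(a_i,b_i)$ are $\theta$-shattered but (8) cannot be achieved. We call the $2k$ indexed vectors $a_i,b_i$ the *columns*.

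For each $I\subseteq\{1,\dots,k\}$, choose $h_I\in H$ with $h_I(a_i)<\theta h_I(b_i)$ for $i\in I$ and $h_I(b_i)<\theta h_I(a_i)$ for $i\notin I$. These finitely many inequalities are strict. We may thus add a small multiple of a point of $C$ to every column, and a small multiple of the last coordinate to every $h_I$. Afterwards, every column $v$ is a positive multiple of a point of $C$, and every $h_I(v)$ is positive.

*Step 1: all ratios in a large cube occur.* Fix $t\in[-L,L]^k$. The vector $(h_I(a_i)-e^{t_i}h_I(b_i))_i$ is negative on $I$ and positive elsewhere. No vector $\nu$ has a positive inner product with all these vectors, as the choice $I=\{i\mid\nu_i>0\}$ shows. Their convex hull therefore contains 0. So some convex combination $h=\sum_I\mu_Ih_I$ satisfies
$$\log h(a_i)-\log h(b_i)=t_i\quad\text{for all }i.\tag{9}$$

*Step 2: at most $k$ terms determine $h$ up to a bounded factor.* Start with $S=\{I\mid\mu_I>0\}$. As long as $|S|>k$, there is an $I\in S$ such that for every column $v$, some other $J\in S$ has $\mu_Jh_J(v)\ge\eta\mu_Ih_I(v)$. Otherwise, each $I\in S$ would have a column $v_I$ on which all other terms from $S$ are smaller than $\eta\mu_Ih_I(v_I)$. Any $k+1$ of the functionals $\mu_Ih_I$, with the columns $v_I$ rescaled into $C$, would then satisfy (8).

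Delete such an $I$ from $S$. For each column, the new value of $\max_{J\in S}\mu_Jh_J(v)$ is at least $\eta$ times the old one. Initially this maximum is at least $2^{-k}h(v)$. After fewer than $2^k$ deletions we have $|S|\le k$ and
$$e^{-\Gamma}h(v)\le\max_{J\in S}\mu_Jh_J(v)\le h(v)\quad\text{for every column }v.\tag{10}$$

*Step 3: counting.* Let $\iota(v)\in S$ attain the maximum in (10). By (9) and (10),
$$\big|\,t_i-\gamma_i-(\log\mu_{\iota(a_i)}-\log\mu_{\iota(b_i)})\,\big|\le\Gamma,\qquad\text{where }\gamma_i=\log\frac{h_{\iota(a_i)}(a_i)}{h_{\iota(b_i)}(b_i)} .$$
The vector $\gamma$ depends only on the map $\iota$.

As $\xi$ ranges over the real functions on the image of $\iota$, the vectors $(\xi_{\iota(a_i)}-\xi_{\iota(b_i)})_i$ form a subspace of $\mathbb R^k$. Its dimension is at most $k-1$, because the image has at most $k$ elements and constant functions give zero. Choose $\nu$ orthogonal to this subspace, depending only on $\iota$, with $\|\nu\|_\infty=1$. Then $|\nu\cdot(t-\gamma)|\le k\Gamma$.

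This slab meets $[-L,L]^k$ in volume at most $2k\Gamma(2L)^{k-1}$. There are at most $(2^k)^{2k}=4^{k^2}$ maps $\iota$, and their slabs cover the cube, since $t$ was arbitrary. Hence $L\le4^{k^2}k\Gamma$, contradicting the choice of $L$. □

**Lemma 6.** *Let $0<\varepsilon<1$, $m=2k$ and $\eta=\varepsilon/(12m)$. If $z_0,\dots,z_m\in C$ and $h_0,\dots,h_m\in H$ satisfy (8), then $C$ has a section between $[-1,1]^k$ and $[-1-\varepsilon,1+\varepsilon]^k$.*

*Proof.* The numbers $\kappa_i=h_i(z_i)$ are positive. Relabel so that $\kappa_0$ is the smallest, and define
$$T(t)=z_0+\sum_{i=1}^mt_i\,\frac{\kappa_0}{m\kappa_i}\,(z_i-z_0).$$
For $t\in[0,1]^m$, this is a convex combination of the $z_i$, so it lies in $C$.

Now suppose that $t\in[-1,1]^m$ and $T(t)\in C$. The coefficient of $z_0$ is between 0 and 2. For $j\ge1$, (8) gives
$$0\le h_j(T(t))\le2\eta\kappa_0+\eta\kappa_0+t_j\kappa_0/m,$$
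where the three terms account for $z_0$, the $z_i$ with $i\notin\{0,j\}$, and $z_j$. Thus $t_j\ge-3m\eta=-\varepsilon/4$.

For $x\in\mathbb R^k$, let $t(x)$ list the $2k$ numbers $(1\pm x_l)/4$, and let $S=\{x\mid T(t(x))\in C\}$. Then $S$ contains $[-1,1]^k$, and every point of $S\cap[-2,2]^k$ has $\|x\|_\infty\le1+\varepsilon$. The set $S$ is convex, contains 0 and misses the boundary of $[-2,2]^k$. It therefore has no point outside that cube. □

To finish the proof, assume (b) or (c). By Lemma 1, for every $N$ some member of $\mathcal C$ has an $N$-configuration. Applying Lemma 3 once and Lemma 4 repeatedly shows that, for every $m$ and $\theta>0$, some member has $m$ pairs that are $\theta$-shattered. Lemmas 5 and 6 then give (d). □

### A.4 Proof of Theorem 2

For convex $\psi$, the function $h\mapsto D_\psi(t,h)$ is even, non-negative and non-decreasing in $|h|$.

**Doubling Functions** Let $\psi$ be doubling with constant $M$. The model consists of $\mathcal C$-embeddings for the family of sets $\{(z,\beta)\mid d_\psi(z)\le\beta\}$. By Theorem 1, it suffices to show that (d) fails for $k=2$.

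A planar section has the form $\{F\le0\}$, where $F$ is an affine function plus a sum of compositions of $\psi$ with affine functions. Define $D_F$ in the same way as $D_\psi$. Then $F$ is convex and
$$D_F(x,2v)\le M\,D_F(x,v)\quad\text{for all }x,v\in\mathbb R^2.\tag{11}$$

Let $B=[-1,1]^2$. Suppose that for each $n\ge1$ there is such a function $F_n$ with $B\subseteq\{F_n\le0\}\subseteq(1+\frac1n)B$. If $F_n(0)=0$, then $D_{F_n}(0,v)=0$ for $v=(1,0)$. By (11), $F_n(4v)+F_n(-4v)=0$, although both terms are positive. So $F_n(0)<0$, and we rescale to get $F_n(0)=-1$.

Now $D_{F_n}(0,v)\le2$ on $B$, and hence $D_{F_n}(0,v)\le2M^j$ on $2^jB$. For $j\ge2$ and $v$ on the boundary of $2^jB$, we have $F_n(-v)>0$, so $F_n(v)\le2M^j$. By convexity, this bound holds throughout $2^jB$, and $F_n(v)\ge-2-F_n(-v)$ gives a lower bound.

A pointwise bounded sequence of finite convex functions on $\mathbb R^2$ has a subsequence that converges locally uniformly to a finite convex function (Rockafellar, 1970, Theorem 10.9). Let $F$ be such a limit. It satisfies (11) and $F(0)=-1$, and it is non-positive on $B$ and non-negative outside $B$. By continuity, it vanishes on the boundary of $B$.

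Thus $D_F((1,0),(0,1))=0$, and (11) gives $F(1,4)+F(1,-4)=0$. Both terms are non-negative, so $F(1,4)=0$. Convexity now yields $F(\frac12,2)\le-\frac12$, although $(\frac12,2)\notin B$. This contradiction proves part 1.

**Non-Doubling Functions** Let $\psi$ not be doubling. For every $k\ge1$ and $\varepsilon>0$ there are $t\in\mathbb R$ and $h>0$ with
$$D_\psi(t,(1+\varepsilon)h)>k\,D_\psi(t,h).\tag{12}$$
Otherwise, iterating the opposite inequality $j$ times, where $(1+\varepsilon)^j\ge2$, would make $\psi$ doubling with constant $k^j$.

Use the notation of A.3.1, and choose $t$ and $h$ for $k=2\cdot4^{|V|}$ and $\varepsilon=\min_r\delta_r/2$. Map $\mathbf x\in Z_0$ to the entity vector $[\mathbf e;\mathbf e']$ given by
$$e_{(U,U',\pm)}=\pm\tfrac h2\,x_U,\qquad e'_{(U,U',\pm)}=\pm\tfrac h2\,x_{U'}\qquad(U,U'\subseteq V).$$
This linear map is injective, and we take its image, a polytope, as the domain. In the first block of $\mathbf u_r$, set entry $(U,U',\pm)$ to $t\pm h(1-\delta_r/2)$ if $(U,U')\in I_r$. Set all other entries to $t$.

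The coordinates of $[\mathbf e;\mathbf e']+\mathbf u_r-[\mathbf f';\mathbf f]$ then form $k$ pairs $t\pm h\zeta_l$. The values $\zeta_l$ consist of the values (5), together with further values in $[-\frac12,\frac12]$. With $\lambda=2k\psi(t)+kD_\psi(t,h)$, the score equals
$$k\,D_\psi(t,h)-\sum_{l=1}^kD_\psi(t,h\zeta_l).$$
If $\Delta_r\le\delta_r$, then all $|\zeta_l|\le1$ and the score is non-negative. If $\Delta_r>2\delta_r$, then some $\zeta_l>1+\varepsilon$ and the score is negative by (12). Lemma 2 shows that the embedding is faithful.

If coordinate-wise comparisons are present, give them translation $t$. They contribute further pairs with $|\zeta_l|\le\frac12$, and the same proof applies with $k$ doubled. □

**Examples** We verify the examples given after Theorem 2.

- For $\psi(t)=|t|^p$ with $1<p<\infty$, the ratio $D_\psi(t,2h)/D_\psi(t,h)$ depends only on $t/h$. It is continuous in $t/h$ and tends to 4 at $\pm\infty$, so it is bounded.
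- If $\psi$ has a kink at $a$, let $h\downarrow0$. Then $D_\psi(a+h,h)=o(h)$, while $D_\psi(a+h,2h)/h$ tends to the jump of the derivative at $a$.
- A doubling function that is affine on an interval is affine everywhere. This excludes the Huber loss.
- For $\psi=\cosh$, the ratio equals $2(\cosh h+1)$, which is unbounded.

### A.5 Proof of Proposition 2

Let $i\in\{1,2,3\}$, $j\in\mathbb Z_3$ and $\sigma\in\mathbb Z_3^3$. The KG $\mathcal G$ has the entities $x,y,v_{ij}$ and the triples
$$(x,p,v_{ij}),\quad(v_{ij},q,y),\quad(v_{ij},s,v_{i,j+1}),\quad(v_{ij},s',v_{i,j+1}),\quad(v_{ij},o_\sigma,v_{ij})\ \text{ for }j\ne\sigma_i .$$
The rule base $\mathcal K$ consists of the 27 rules
$$p\;o_\sigma\;s\;o_{\sigma-1}\;s'\;o_{\sigma-2}\;q\ \subseteq\ g .$$
No rule repeats a relation. As $g$ occurs in no body, these are the only non-trivial entailed rules.

A match of the rule for $\sigma$ in $\mathcal G$ would visit $v_{ij},v_{i,j+1},v_{i,j+2}$ with $j\ne\sigma_i$, $j+1\ne\sigma_i-1$ and $j+2\ne\sigma_i-2$. These conditions exclude all three values of $j$. So $(x,g,y)$ is not entailed.

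Consider a coordinate-wise embedding that captures $\mathcal G$ and $\mathcal K$. Its regions are convex. Let $\mathbf m_{ij}=\frac12(\mathbf v_{i,j+1}+\mathbf v_{i,j+2})$. We first show that, on average, these midpoints can be traversed against the direction of the triples.

**Lemma 7.** *For $F\in\{F_s,F_{s'}\}$ and each $i$,*
$$\sum_jF(\mathbf m_{ij},\mathbf m_{i,j-1})\le\sum_jF(\mathbf v_{ij},\mathbf v_{i,j+1})\le0 .$$

*Proof.* The second inequality holds because the triples are captured. It suffices to prove the first for a single term $\varphi(\alpha e_l+\beta f_l)$.

Let $\omega$ be a primitive cube root of unity. There are $c\in\mathbb R$ and $w\in\mathbb C$ such that, for all $j$, coordinate $l$ of $\mathbf v_{ij}$ is $c+\operatorname{Re}(w\omega^j)$. Coordinate $l$ of $\mathbf m_{ij}$ is then $c-\frac12\operatorname{Re}(w\omega^j)$. Put $\kappa=\alpha+\beta\omega$, and define a convex function on $\mathbb C$ by $\Phi(\zeta)=\varphi\big((\alpha+\beta)c+\operatorname{Re}(w\zeta)\big)$. The claim becomes
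$$\sum_j\Phi\big(-\tfrac12\bar\kappa\,\omega^j\big)\le\sum_j\Phi(\kappa\,\omega^j).$$
The point $-\bar\kappa/2$ has modulus $|\kappa|/2$, so it lies on the incircle of the equilateral triangle with vertices $\kappa,\kappa\omega,\kappa\omega^2$. Write it as a convex combination of these vertices. Multiplying by $\omega^j$, applying Jensen's inequality and summing over $j$ proves the claim. □

We use the colourful Carathéodory theorem in the plane (Bárány, 1982). It states that if each of three sets in $\mathbb R^2$ has the origin in its convex hull, then one point can be chosen from each set so that the origin lies in the convex hull of the chosen points.

Define
$$\phi_{ij}=\big(F_s(\mathbf m_{ij},\mathbf m_{i,j-1}),\ F_{s'}(\mathbf m_{i,j-1},\mathbf m_{i,j-2})\big),\qquad\bar\phi_i=\tfrac13\sum_j\phi_{ij}.$$
By Lemma 7, both entries of each $\bar\phi_i$ are non-positive. Applying the theorem to the sets $\{\phi_{ij}-\bar\phi_i\mid j\in\mathbb Z_3\}$ gives $\sigma$ and a probability vector $t$ with
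$$\sum_it_i\phi_{i\sigma_i}=\sum_it_i\bar\phi_i\le0 .$$

For $a=0,1,2$, let $\mathbf z_a=\sum_it_i\mathbf m_{i,\sigma_i-a}\in Z$. Convexity of $F_s$ and $F_{s'}$ gives $(\mathbf z_0,\mathbf z_1)\in X_s$ and $(\mathbf z_1,\mathbf z_2)\in X_{s'}$. Each $\mathbf z_a$ is a convex combination of vectors $\mathbf v_{ij}$ with $j\ne\sigma_i-a$, so $(\mathbf z_a,\mathbf z_a)\in X_{o_{\sigma-a}}$. Likewise, $(\mathbf x,\mathbf z_0)\in X_p$ and $(\mathbf z_2,\mathbf y)\in X_q$. The rule for $\sigma$ now forces $(\mathbf x,\mathbf y)\in X_g$, so the embedding captures the non-entailed triple $(x,g,y)$. □
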